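# A Complexity Dichotomy for Filter Estimation in One-Dimensional Stochastic Integrate-and-Fire Models

Claude

*Autonomous unpublished manuscript*

Paninski, Pillow and Simoncelli showed that the stimulus filter of a noisy leaky integrate-and-fire neuron can be fitted to spike times by concave maximization. They left open whether this survives nonlinear subthreshold dynamics or conductance input. We show that it survives neither. We consider one-dimensional models with white noise and known real-analytic drift and input gain, subject to a mild growth condition, observed in trials that start from reset. If the drift is affine and the gain constant, the filter can be fitted in polynomial time under every bounded stimulus ensemble. For every other model in the class, some bounded ensembles give the expected log-likelihood exponentially many non-global local maxima. Moreover, no polynomial-time algorithm fits the filter to inverse-polynomial accuracy under all ensembles unless NP ⊆ P/poly, even though the spikes come from the model itself. Assuming that noisy XOR is hard, there are also ensembles for which a nearly linear number of trials determines the filter up to sign, yet no efficient test can detect that the neuron responds to the stimulus.

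## 1 Introduction

An encoding model must describe a neuron's responses, and it must be possible to fit it to them. The second requirement often decides which biophysical details are kept. It is therefore useful to know when a detail is difficult to fit only because the right algorithm has not been found, and when it is an obstacle to all algorithms.

Paninski et al. (2004) studied a linear filter that drives a noisy leaky integrate-and-fire cell. For a fixed leak, the voltage is jointly affine in the filter and the noise, and the observed spikes confine it to a convex set. The likelihood is therefore log-concave in the filter, whatever the stimulus. This independence from the stimulus ensemble is a principal advantage of the method over reverse correlation. The authors excluded nonlinear subthreshold dynamics and postsynaptic conductances in order to keep their theorem, and left open whether the exclusions were needed. The excluded models include the quadratic and exponential integrate-and-fire neurons (Brunel and Latham, 2003; Fourcaud-Trocmé et al., 2003).

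One might expect the exclusions to be unnecessary. In any one-dimensional current-driven model, more current gives an earlier spike. For a memoryless unit, monotonicity is enough: a linear filter followed by a monotone Lipschitz nonlinearity can be fitted efficiently under any bounded stimulus distribution, provided the data follow the model (Kakade et al., 2011).

Our main result is that, within a broad analytic class, the exclusions are exactly right. Assuming NP ⊄ P/poly, the linear model is the only one whose filter can be fitted in polynomial time under all ensembles. Any fixed nonlinearity, however weak, makes the problem hard. The lower bounds use specially designed stimuli, timed from the reset. The currents are bounded, the noise level is fixed, and the responses are the neuron's own.

## 2 The Model

The voltage obeys

$$dV=\big(f(V)+\beta(V)I(t)\big)\,dt+dW,\qquad V(0)=r<1,\qquad I(t)=k\cdot x(t),\tag{1}$$

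where $W$ is standard Brownian motion. The spike time $T$ is the first time at which $V=1$. The drift $f$, the gain $\beta$ and the reset $r$ are fixed and known. Only the filter $k\in[-1,1]^d$ is unknown.

We assume throughout that $f$ and $\beta$ are real-analytic on $\mathbb R$, that $\beta\not\equiv0$, and that

$$f(v)\ge -C(1+|v|),\qquad |\beta(v)|\le C(1+|v|)\qquad(v\le1).\tag{2}$$

Condition (2) prevents escape to $-\infty$. It also bounds each moment of $V(t\wedge T)$, uniformly over $t\le1$ and $|I|\le1$.

We call the model **linear** if $f$ is affine and $\beta$ is constant, and **nonlinear** otherwise. The quadratic and exponential neurons are nonlinear. So is the leaky integrator with conductance input, for which $\beta(v)=V_{syn}-v$. In that case a baseline absorbed into $f$ keeps the total conductance nonnegative.

A trial lasts one time unit, divided into $N$ frames of length $h=1/N$. The stimulus $x(t)\in\mathbb Q^d$ is constant on frames and satisfies $\|x(t)\|_1\le1$, so $|I|\le1$. The response is $Y=T$ if $T\le1$, and $Y=\infty$ otherwise. Its law is denoted $P_{k,x}$. Trials are independent, with stimuli drawn from a finitely supported *ensemble* $\mu$.

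We write $\|P-Q\|=\sup_E|P(E)-Q(E)|$ for total variation distance.

## 3 The Estimation Problem

Let $k^*$ be the true filter. Up to an additive constant, the expected log-likelihood per trial is

$$\mathcal L(k)=-\mathbb E_{x\sim\mu}\,\mathrm{KL}(P_{k^*,x}\,\|\,P_{k,x}).$$

**Theorem 1.** *(a) In a linear model, the log-likelihood is concave in $k$ for all data.*

*(b) For every nonlinear model there is an $N$ with the following property. For each $d$, there are an $N$-frame ensemble and a true filter for which $\mathcal L$ has non-global local maxima in $2^d-1$ different orthants, all in the interior of $[-1,1]^d$.*

Part (a) is the fixed-leak case of the result of Paninski et al. (2004), which is the only case we use.

Local maxima obstruct ascent methods but leave room for other estimators. To address all estimators, define the prediction error

$$\mathrm{err}(\hat k)=\mathbb E_{x\sim\mu}\|P_{\hat k,x}-P_{k^*,x}\|.$$

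Call a model **tractable** if some randomized algorithm with access to independent trials returns $\hat k\in[-1,1]^d$ satisfying $\mathrm{err}(\hat k)\le\varepsilon$ with probability at least $2/3$, for every $\mu$ and $k^*$. Its running time must be polynomial in $d$, $N$, $1/\varepsilon$ and the bit length of the stimuli. Spike times, and finitely many real constants depending on the model, are read digit by digit.

**Theorem 2.** *(a) Every linear model is tractable.*

*(b) No nonlinear model is tractable, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

The obstacle is computational. Every model in our class satisfies $\|P_{k,x}-P_{k',x}\|\le C\|k-k'\|_\infty$ (Appendix C). A minimum-distance search over an exponentially large grid (Yatracos, 1985) therefore needs only $O(d\varepsilon^{-2}\log(2/\varepsilon))$ trials.

One could still give up on the filter and predict the responses with a model of another form. Our last result rules this out under a standard average-case assumption (Alekhnovich, 2003; Applebaum et al., 2010; see Bangachev et al., 2024, for the evidence).

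A *noisy $m$-XOR sample* with secret $k\in\{\pm1\}^d$ consists of a uniform tuple $(i_1,\dots,i_m)$ of distinct indices and the label $k_{i_1}\cdots k_{i_m}$, flipped independently with probability $\eta$.

**Noisy XOR hypothesis.** *For every $q$ there are $m$ and $\eta\in(0,1/2)$ such that every polynomial-size circuit family has advantage $o(1)$ in distinguishing $d^q$ samples with a uniform secret from $d^q$ samples with independent uniform labels.*

**Theorem 3.** *Assume the noisy XOR hypothesis. Fix a nonlinear model, a number $\gamma\in(0,1)$ and an integer $q\ge2$. For all large $d$ there are ensembles with at most $d^\gamma$ frames such that, for $k^*$ uniform on $\{\pm1\}^d$:*

*(a) exhaustive search recovers $k^*$ up to sign from $\lceil d^{1+\gamma}\rceil$ trials, with probability tending to one;*

*(b) every polynomial-size circuit family has advantage $o(1)$ in distinguishing $d^q$ trials from $d^q$ pairs whose responses are drawn independently of the stimuli, from a law that does not depend on $k^*$.*

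Fitting an efficient predictor and scoring it on held-out trials is one of the tests covered by (b).

## 4 Construction of the stimuli

A rapidly alternating current of amplitude $z$ moves the voltage back and forth. A curved drift rectifies this motion and leaves a displacement proportional to $z^2$. The spike time usually reveals the sign of $z$ as well. We order the alternations so that the sign is hidden to any prescribed order in $h$, while $z^2$ remains visible at a fixed order. The lemmas of this section are proved in Appendix A.

An *operator* will mean a linear differential operator in $v$ with analytic coefficients. Put

$$L=\tfrac12\partial^2+f\partial,\qquad B=\beta\partial,\qquad A=[B,L],\qquad G=[B,A].$$

For constant $\beta$ we have $G=\beta^2f''\partial$. The following lemma is the only place where nonlinearity enters.

**Lemma 1.** *In a nonlinear model, $G\ne0$. Moreover, every nonzero operator $D$ that annihilates constants fails to commute with at least one of $A$ and $B$.*

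A *waveform* $w\in[-1,1]^\ell$ specifies the current in the first $\ell$ frames, after which the current is zero. Let $P_w$ be the law of the response, and let $0^iw$ denote $w$ delayed by $i$ blank frames. Associate with $w$ the formal power series

$$F(w)=e^{h(L+w_1B)}\cdots e^{h(L+w_\ell B)}.$$

For formal series, $O(h^p)$ means that all coefficients below order $p$ vanish. These series control what can be learned from the spike time.

**Lemma 2.** *Let $w,w'$ have the same length $\ell$, and let $h$ be sufficiently small.*

*(a) If $F(w)-F(w')=O(h^{p+1})$, then $\|P_w-P_{w'}\|\le Ch^{p+1}$.*

*(b) For each nonzero operator $D$ there are an integer $j=j(D)$ and a constant $c>0$ such that $F(w)-F(w')=\kappa h^aD+O(h^{a+1})$ implies*

$$\max_{0\le i\le j}\|P_{0^iw}-P_{0^iw'}\|\ge(c|\kappa|-Ch)\,h^{a+j}.$$

*The constant $C$ and the required bound on $h$ depend only on the model and on $\ell,p,a,D$.*

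Define the Thue–Morse waveforms by $\theta_0=(1)$ and $\theta_{p+1}=(\theta_p,-\theta_p)$.

**Lemma 3.** *For $p\ge3$, $\ell=2^p$ and $|z|\le1$,*

$$F(z\theta_p)-F(-z\theta_p)=O(h^{p+1}),\qquad F(z\theta_p)=e^{\ell hL}+\tfrac{\ell}{6}z^2h^3G+O(h^4).$$

In a nonlinear model, set $j=j(G)$ and $b=3+j$. Let $R_{i,z}$ be the response law for the waveform $z\theta_p$ delayed by $i\le j$ frames. Lemmas 2 and 3 give

$$\|R_{i,z}-R_{i,-z}\|\le C_ph^{p+1},\tag{3}$$

$$\max_{i\le j}\|R_{i,z}-R_{i,z'}\|\ge\big(c|z^2-z'^2|-C_ph\big)h^b.\tag{4}$$

The exponent $b$ **does not depend on $p$**. Given any polynomial budget of trials, we can therefore make the sign invisible without changing the order at which the magnitude appears. For the quadratic, exponential and conductance models, $G$ does not vanish at $r$, and one may take $j=0$ and $b=3$.

Nesting the construction makes the response depend on several signs only through their product.

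**Lemma 4.** *Fix a nonlinear model and $m\ge1$. There are an integer $a\ge1$ and a nonzero operator $D$ annihilating constants with the following property. For every $p\ge a$ there is a waveform $w(s)$, $s\in\{\pm1\}^m$, each of whose entries has the form $\pm s_i$, such that*

$$F(w(s))=\Phi+s_1\cdots s_m\,\Psi+O(h^{p+1}).$$

*Here $\Phi=1+O(h)$ and $\Psi=\kappa h^aD+O(h^{a+1})$ do not depend on $s$, and $\kappa\neq0$.*

## 5 Extension to complete spike trains

Theorems 2(b) and 3 remain true if the estimator sees every spike in the trial, and if a known post-spike current is added. In both constructions the stimulus ends after a fixed number of frames. The first spike comes later, except with probability $O(e^{-c/h})$. On that event the rest of the train depends only on the first spike time and fresh noise, so it can be supplied along with the first spike in the reductions.

## 6 Discussion

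Within the class (1), the boundary of efficient estimation coincides with the boundary of the log-concavity argument of Paninski et al. (2004), provided NP ⊄ P/poly. A polynomial-time guarantee for a quadratic, exponential or conductance-driven neuron must therefore restrict the stimuli, or weaken the goal.

The lower bounds concern designed ensembles, trials that begin at reset, and effects of inverse-polynomial size. They make no claim about Gaussian white-noise stimulation, stimuli that are not timed from the reset, or a fixed error tolerance.

Earlier studies fitted richer models by likelihood while noting that concavity was no longer guaranteed (Dong et al., 2011; Latimer et al., 2014). Auer et al. (1996) found exponentially many local minima for a single static unit, using labels that the unit cannot fit. The closest hardness results for spiking neurons concern deterministic units with adjustable delays (Maass and Schmitt, 1999; Šíma and Sgall, 2005). Here the only unknown is a linear filter, the noise is the model's own, and hardness holds for each nonlinear model separately.

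Several ideas in the proofs come from elsewhere. The Thue–Morse cancellation is the classical semigroup identity for nilpotent groups (Mal'cev, 1953; Neumann and Taylor, 1963), and a similar recursion underlies concatenated dynamical decoupling (Khodjasteh and Lidar, 2005). The bracket $G$ is a familiar obstruction in control theory (Sussmann, 1983). Commutators were used to multiply inputs by Barrington (1989) and in ensemble control by Li and Khaneja (2006). The reductions follow the patterns of Pitt and Valiant (1988) and Daniely and Vardi (2021). Appendix B uses the Bessel-bridge Monte Carlo method of Ichiba and Kardaras (2011). What we add is the transfer of these algebraic identities to the full law of a noisy spike time, and the proof that every nonlinear model in the class supports them.

## Appendix A: Proofs of the lemmas

**Proof of Lemma 1.** The second-order coefficient of $[B,\,a_2\partial^2+a_1\partial]$ is $\beta a_2'-2\beta'a_2$. That of $A$ is therefore $-\beta'$, and that of $G$ is $2\beta'^2-\beta\beta''$. Where $\beta\ne0$, the latter equals $\beta^3(1/\beta)''$.

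Suppose $G=0$. Then $(c_0+c_1v)\beta(v)=1$ on an interval, and hence on $\mathbb R$ by analyticity. This forces $c_1=0$. So $\beta$ is constant, $G=\beta^2f''\partial$, and $f$ is affine. This proves the first assertion.

For the second, work on an interval where $\beta\neq0$, in a coordinate $y$ with $B=\partial_y$. By analyticity, $D$ and $G$ are nonzero there. If $[B,D]=0$, then $D$ has constant coefficients. Its leading term is $c\,\partial_y^n$ with $c\ne0$, and $n\ge1$ because $D$ annihilates constants. Write $A=\sum_i a_i(y)\partial_y^i$. Since $G=\sum_i a_i'\partial_y^i\ne0$, there is a largest $i$ with $a_i'\not\equiv0$. The coefficient of $\partial_y^{n+i-1}$ in $[D,A]$ is $nc\,a_i'\not\equiv0$. □

**Proof of Lemma 2.** For a bounded Borel function $\chi$ on $\mathbb R\cup\{\infty\}$, put $\varphi_\chi(v)=\mathbb E_v\chi(T)$, computed with zero current and initial voltage $v$. The function $u(t,v)=\mathbb E_v\chi(t+T)$ is a bounded solution of $\partial_tu+Lu=0$ for $v<1$. Interior parabolic estimates (Friedman, 1964) give

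$$\sup_J|\varphi_\chi^{(n)}|\le C_{n,J}\|\chi\|_\infty\tag{5}$$

for every $n$ and every compact $J\subset(-\infty,1)$.

We claim that, uniformly over $w\in[-1,1]^\ell$ and $\|\chi\|_\infty\le1$,

$$\mathbb E_w\chi(T-\ell h)=\big(F_{\le p}(w)\varphi_\chi\big)(r)+O(h^{p+1}),\tag{6}$$

where $F_{\le p}$ is the series truncated at order $p$.

Take an interval $J$ as above with $r$ in its interior. The voltage leaves $J$ before time $\ell h$ with probability $O(e^{-c/h})$. Up to this error, the Markov property makes the left side of (6) equal to $\mathbb E\varphi_\chi(V(\ell h))$, with $f,\beta,\varphi_\chi$ multiplied by a smooth cutoff that equals one on $J$. For the resulting diffusion, iterating Dynkin's formula shows that frame $i$ acts on a smooth compactly supported function $\varphi$ as

$$\sum_{n\le p}\frac{h^n}{n!}(L+w_iB)^n\varphi,$$

with uniform error at most $h^{p+1}\|(L+w_iB)^{p+1}\varphi\|_\infty$. Apply this from the last frame to the first. Earlier frames do not increase the supremum norm of an error term, and (5) bounds all the derivatives involved. This proves (6). Taking indicator functions for $\chi$ proves (a).

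We prove (b) in three steps.

*Step 1. For some $j$, the functional $\Gamma\varphi=(L^jD\varphi)(r)$ is nonzero.* Expand $D$ in monomials $(v-r)^i\partial^l$, and let $\sigma$ be the largest value of $l-i$ that occurs. Then

$$D(v-r)^n=Q(n)(v-r)^{n-\sigma}+\text{higher powers}.$$

Here $Q$ is a nontrivial combination of distinct falling factorials, so it is a nonzero polynomial. Choose a large $n$ with $Q(n)\ne0$ and $n-\sigma=2j$ even. Since $L^j$ has leading term $2^{-j}\partial^{2j}$, we obtain $\Gamma(v-r)^n=2^{-j}(2j)!\,Q(n)\ne0$.

*Step 2. Some bounded $\chi$ supported in $[0,1/2]$ has $\Gamma\varphi_\chi\ne0$.* Suppose not, and put $\varphi_\lambda(v)=\mathbb E_ve^{-\lambda T}$. Splitting the exponential at $1/2$ and using (5) gives

$$|\Gamma\varphi_\lambda|\le Ce^{-\lambda/2}.\tag{7}$$

The function $\varphi_\lambda$ is positive and nondecreasing, and solves $L\varphi_\lambda=\lambda\varphi_\lambda$. Hence $\psi_\lambda(y)=\varphi_\lambda(r+y/\sqrt{2\lambda})/\varphi_\lambda(r)$ solves

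$$\psi_\lambda''+\sqrt{2/\lambda}\;f\big(r+y/\sqrt{2\lambda}\big)\,\psi_\lambda'=\psi_\lambda.$$

By the mean value theorem, $\psi_\lambda$ and $\psi_\lambda'$ both lie in $[0,1]$ at some point of $[-1,0]$. The equation then bounds all derivatives on bounded intervals as $\lambda\to\infty$. Every subsequential limit solves $\psi''=\psi$, equals one at zero, and is bounded on the negative axis. So $\psi_\lambda\to e^y$ locally, with all derivatives.

Let $c_n\partial^n$ be the leading term of $\Gamma$. It follows that $\Gamma\varphi_\lambda\sim c_n(2\lambda)^{n/2}\varphi_\lambda(r)$. But $\varphi_\lambda(r)\ge e^{-\lambda/4}\,\mathbb P(T\le1/4)$, and this probability is positive. This contradicts (7).

*Step 3.* Fix such a $\chi$ with $\|\chi\|_\infty\le1$. Let $\Delta_i$ be the difference between the expectations of $\chi(T-(i+\ell)h)$ under $0^iw$ and $0^iw'$. When $(j+\ell)h\le1/2$, this statistic is a function of $Y$, so $|\Delta_i|\le2\|P_{0^iw}-P_{0^iw'}\|$. We have $F(0^iw)=e^{ihL}F(w)$ and

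$$(e^{hL}-1)^j\big(F(w)-F(w')\big)=\kappa h^{a+j}L^jD+O(h^{a+j+1}).$$

Thus (6), with $p=a+j$, gives

$$\sum_{i=0}^j(-1)^{j-i}\binom ji\Delta_i=\kappa h^{a+j}\,\Gamma\varphi_\chi+O(h^{a+j+1}),$$

which proves (b). □

**Proof of Lemma 3.** Let $S_0,\bar S_0$ be any two series with constant term $1$. Define $S_{p+1}=S_p\bar S_p$ and $\bar S_{p+1}=\bar S_pS_p$. Since

$$S_{p+1}-\bar S_{p+1}=[S_p-\bar S_p,\ \bar S_p-1],$$

induction gives

$$S_p-\bar S_p=O(h^{p+1}).\tag{8}$$

The choice $S_0=e^{h(L+zB)}$, $\bar S_0=e^{h(L-zB)}$ proves the first assertion.

Regard $\theta_p$ as a step function on $[0,\ell]$, with integral $U(s)$. Then $F(z\theta_p)=F_\ell$, where $F_0=1$ and $F_s'=F_s\,h(L+zU'B)$. The series $H_s=F_se^{-hzU(s)B}$ satisfies

$$H_s'=H_s\,h\,e^{hzUB}Le^{-hzUB}=H_s\Big(hL+h^2zUA+\tfrac12h^3z^2U^2G+O(h^4)\Big).$$

Also $H_\ell=F_\ell$, because $U(\ell)=0$. Through order $h^3$, the series $H_\ell$ is quadratic in $z$. Its constant part is $e^{\ell hL}$, and its quadratic part is $\frac12h^3z^2G\int U^2$. Its linear part vanishes by the first assertion. Finally, $\theta_p$ consists of pairs $\pm(1,-1)$, so $\int_0^\ell U^2=\ell/3$. □

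**Proof of Lemma 4.** For $m=1$, the waveform $(s_1)$ works with $(a,D)=(1,B)$. The waveform $(s_1,-s_1)$ also works, with $(a,D)=(2,A)$. In both cases $\kappa=1$, and the decomposition into even and odd parts is exact.

Suppose the lemma holds for $m$, with data $(a,D)$. By Lemma 1, choose $(a',D')\in\{(1,B),(2,A)\}$ with $[D,D']\ne0$. Let $u(\tau)$ be the corresponding waveform in the new sign $\tau=s_{m+1}$, and write $F(u(\tau))=\Phi'+\tau\Psi'$.

Given $p\ge a+a'$, take $w(s)$ from the induction hypothesis. Form the block $w(s)u(\tau)$, and a second block by negating both $s_1$ and $\tau$. Concatenate $2^p$ of these blocks according to the signs $(\epsilon_i)$ of $\theta_p$. With $\sigma=s_1\cdots s_m$, the resulting series agrees through order $p$ with

$$S(\sigma,\tau)=\prod_{i=1}^{2^p}(\Phi+\epsilon_i\sigma\Psi)(\Phi'+\epsilon_i\tau\Psi').$$

By (8), $S(\sigma,\tau)-S(-\sigma,-\tau)=O(h^{p+1})$. Hence $S=\Phi''+\sigma\tau\Psi''+O(h^{p+1})$, with $\Phi''=1+O(h)$.

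Each term of $\Psi''$ contains an odd number of factors $\Psi$ and an odd number of factors $\Psi'$. The terms of lowest order contain one of each. Since $\sum_i\epsilon_i=0$,

$$\sum_{i\le l}\epsilon_i\epsilon_l=2^{p-1},\qquad\sum_{i>l}\epsilon_i\epsilon_l=-2^{p-1}.$$

Therefore $\Psi''=2^{p-1}\kappa h^{a+a'}[D,D']+O(h^{a+a'+1})$. The new data $(a+a',[D,D'])$ do not depend on $p$, and $[D,D']$ annihilates constants. □

## Appendix B: Proof of Theorems 1(a) and 2(a)

Put $X=1-V$. In a linear model, $dX=-(gX+u)\,dt-dW$, where $g=-f'$ and $u=f(1)+\beta k\cdot x$ is bounded. The path density relative to Brownian motion started at $X_0=1-r$ is

$$M_t(k)=\exp\Big(-\tfrac g2(X_t^2-X_0^2-t)-\int_0^tu\,dX-\tfrac12\int_0^t(gX+u)^2ds\Big).$$

Brownian motion conditioned to first hit zero at time $t$ is a three-dimensional Bessel bridge (Revuz and Yor, 1999). It can be written

$$X_s=\big|(1-s/t)X_0e+\sqrt t\,\xi(s/t)\big|,\tag{9}$$

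with $e$ a unit vector and $\xi$ a standard Brownian bridge in $\mathbb R^3$. Up to a factor independent of $k$, the likelihood of a spike at $t\le1$ is $\Lambda_t(k)=\mathbb EM_t(k)$ under (9).

*Concavity.* We follow the argument of Paninski et al. (2004). The set of paths

$$E_\delta=\{X>0\text{ on }[0,t],\ X_t<\delta\}$$

is convex. Under the model, $X$ is Gaussian, with fixed covariance and mean affine in $k$. Since Gaussian measures are log-concave (Bogachev, 1998), the probability of $E_\delta$ is log-concave in $k$.

Dividing by the Brownian probability of $E_\delta$ gives an average of $M_t(k)$ over Bessel bridges that end in $(0,\delta)$. Each is the norm of a Brownian bridge whose endpoint has norm less than $\delta$, so it can be coupled with (9) to within $\delta$. Because $u$ is a step function, $M_t$ is continuous in the path, and on these bridges it is at most $C_N\exp(C_N\sup X)$. The ratio therefore tends to $\Lambda_t(k)$, which is thus log-concave. The event $Y=\infty$ is itself convex, so its probability is log-concave too. This proves Theorem 1(a).

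*Uniform bounds.* The bridge (9) satisfies

$$dX=dW'+\Big(\frac1X-\frac X{t-s}\Big)ds$$

for a Brownian motion $W'$. The sub-Gaussian norm of $X_s$ is at most $C\big((t-s)/t+\sqrt{t-s}\big)$. Hence $Z=\int_0^tX_s(t-s)^{-1}ds$ is sub-Gaussian, uniformly in $t\le1$. Integrating the equation gives $\int_0^tds/X=Z-X_0-W_t'$. For any deterministic step function $|\phi|\le1$, it follows that

$$\Big|\int_0^t\phi\,dX\Big|\le\Big|\int_0^t\phi\,dW'\Big|+2Z+|W_t'|.$$

The right side is uniformly sub-Gaussian, as is $\sup X$.

Consequently each moment of $M_t$ and of $\partial_{k_i}\log M_t$ is uniformly bounded, and $\mathbb E\log M_t\ge-C$. Thus $c\le\Lambda_t\le C$ and $|\partial_{k_i}\Lambda_t|\le C$, with constants depending only on the model.

The probability of $Y=\infty$ is $1-\mathbb E[\Lambda_T(k);\,T\le1]$, where $T$ here is the Brownian hitting time. It has bounded partial derivatives, and it is bounded below by comparison with the strongest constant input. So the normalized single-trial log-likelihood and its partial derivatives are uniformly bounded.

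*Algorithm.* Take $O(d\varepsilon^{-4}\log(2/\varepsilon))$ trials. By Hoeffding's inequality on a grid of mesh $c\varepsilon^2$, the average log-likelihood is within $\varepsilon^2/2$ of its expectation throughout the cube, with probability at least $0.9$.

Sampling (9) estimates its gradient to accuracy $\delta$ in time polynomial in $d,N,1/\varepsilon,1/\delta$. Indeed, the Monte Carlo variances are bounded, the denominators are bounded below, and the stochastic integrals are finite sums over frames. Replacing time integrals by Riemann sums and rounding $t$ introduce errors bounded by a polynomial in $N$ times a positive power of the mesh, by the Hölder continuity of $\xi$.

Projected gradient ascent with these gradients finds an $\varepsilon^2$-maximizer $\hat k$ of the concave objective in polynomial time, with probability at least $0.9$. Then $-\mathcal L(\hat k)\le2\varepsilon^2$. The inequalities of Pinsker and Jensen give $\mathrm{err}(\hat k)\le\varepsilon$. □

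## Appendix C: Proof of Theorem 1(b)

Let $P,Q$ be the response laws for two currents $I,I'$ bounded by one. By Girsanov's theorem and (2), the log-likelihood ratio of the paths stopped at $T\wedge1$ has bounded second moment, and mean at most $C\|I-I'\|_\infty^2$. Pinsker's inequality gives $\|P-Q\|\le C\|I-I'\|_\infty$.

Put $\varrho=dP/dQ$. Jensen's inequality for the convex function $t(\log^+t)^2$ transfers the second-moment bound from paths to responses, so $\mathbb E_P(\log^+\varrho)^2\le C$. Both $P(\varrho>2)$ and $\mathbb E_P[\log^+\varrho;\,\varrho\le2]$ are at most $2\|P-Q\|$. By Cauchy–Schwarz,

$$\mathrm{KL}(P\|Q)\le C\|P-Q\|^{1/2}.\tag{10}$$

Take $p=4b$, and let $K_1(z)$ be the average of $\mathrm{KL}(R_{i,1/2}\|R_{i,z})$ over $0\le i\le j$. By (3) and (10),

$$K_1(-1/2)\le Ch^{2b+1/2}.$$

By (4) and Pinsker's inequality, $K_1(0)$ and $K_1(-1)$ are at least $ch^{2b}$ for small $h$.

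Define $K_2(z)$ in the same way from the one-frame waveform $(z)$, with delays up to $j(B)$. The two series now differ by $(z-\frac12)hB+O(h^2)$. Lemma 2(b) therefore gives $K_2>0$ throughout $[-1,0]$ for small $h$.

Fix a sufficiently small $h=1/N$. Then choose $\rho>0$ so small that $K=(1-\rho)K_1+\rho K_2$ satisfies

$$K(-1/2)<\min\{K(-1),K(0)\}.$$

Relative entropy is lower semicontinuous, so $K$ attains its minimum over $[-1,0]$ at an interior point $z_0$. Moreover $K(z_0)>0=K(1/2)$.

Let $k^*=(\frac12,\dots,\frac12)$. On each trial, choose a coordinate uniformly and present in it one of the unit-amplitude waveforms above, with the weights that define $K$. Then

$$\mathcal L(k)=-\frac1d\sum_{l=1}^dK(k_l).$$

Every point of $\{z_0,\frac12\}^d$ other than $k^*$ is a non-global local maximum. □

## Appendix D: Proof of Theorem 2(b)

It is NP-complete to decide whether $d$ points can be given signs so that no triple in a given list has three equal signs (Lovász, 1973). Given an instance, list the coordinate vectors $e_l$, together with $e_{l_1}+e_{l_2}+e_{l_3}$ for each triple. Repeat entries until the list has length $d^3$. A vector $k\in\{\pm1\}^d$ is a solution exactly when $|k\cdot\alpha|=1$ for every listed $\alpha$.

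Suppose the model is tractable. Set $h=1/d$ and $\varepsilon=d^{-b-4}$. For large $d$, the algorithm takes at most $d^q$ steps on stimuli with entries in $\{0,\pm\frac13\}$, for some fixed integer $q$. Now choose $p=\max(q,3)$.

The ensemble picks a listed $\alpha$ and a delay $i\le j$ uniformly, and presents $\alpha/3$ multiplied by the waveform $0^i\theta_p$. Under a filter $k$, the response law is $R_{i,\,k\cdot\alpha/3}$.

Run the algorithm for $d^q$ steps, supplying responses drawn from $R_{i,1/3}$. This requires no knowledge of a solution. If a solution $k^*$ exists, (3) shows that the whole data set is within total variation $C_pd^{\,q-p-1}=o(1)$ of data generated by $k^*$. So for large $d$, the output satisfies $\mathrm{err}(\hat k)\le\varepsilon$ with probability at least $1/2$.

Each stimulus has probability at least $1/((j+1)d^3)$. On the event just described, the prediction error for every stimulus is therefore at most $(j+1)h^{b+1}$. By (4),

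$$(\hat k\cdot\alpha)^2=1+O(1/d)\qquad\text{for every listed }\alpha.$$

Thus every coordinate of $\hat k$ is close to $\pm1$, and so is the sum over every triple. The signs of $\hat k$ solve the instance, which can be checked directly.

The random input to a run consists of list positions, delays, responses truncated to $d^q$ digits, and coin tosses. Its law depends on $d$ but not on the instance. There are at most $2^{d^3}$ instances. By a union bound, as in Adleman (1978), some fixed collection of $d^3+1$ such inputs includes a successful run for every solvable instance. Supply this collection as advice, together with the required digits of the model's constants. This gives $\mathrm{NP}\subseteq\mathrm{P/poly}$. □

## Appendix E: Proof of Theorem 3

Take $m,\eta$ from the hypothesis and $a,D$ from Lemma 4. In this appendix put $b=a+j(D)$ and $N=\lceil d^{\gamma/(4b)}\rceil$. Choose a fixed $p\ge b$ with $d^qh^{p+1}\to0$, and let $w(s)$ be the waveform of Lemma 4.

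Let $P_\pm$ be the response laws for $s=(\pm1,1,\dots,1)$. By Lemma 2, after a suitable delay of the waveform,

$$\|P_+-P_-\|\ge ch^b,$$

and the response law for any $s$ is within $Ch^{p+1}$ of $P_{s_1\cdots s_m}$. To draw a stimulus, choose a uniform tuple $(i_1,\dots,i_m)$ of distinct indices, and replace each waveform entry $\pm s_l$ by the vector $\pm e_{i_l}$.

*(a)* Choose an event $E$ with $P_+(E)-P_-(E)\ge ch^b$, and let $\bar p$ be the average of these two probabilities. Given $n=\lceil d^{1+\gamma}\rceil$ trials, maximize over $k\in\{\pm1\}^d$ the score

$$\sum_{\text{trials}}\big(1_E(Y)-\bar p\big)\,k_{i_1}\cdots k_{i_m}.$$

Suppose $k$ has Hamming distance $u\ge1$ from the nearer of $\pm k^*$. Its parity on a random tuple differs from that of $k^*$ with probability $\pi\ge cu/d$. To see this when $k$ is nearer to $k^*$, count tuples with exactly one disagreeing coordinate. Otherwise, count tuples with exactly one agreeing coordinate if $m$ is even, and with none if $m$ is odd.

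The score of $k^*$ minus that of $k$ is a sum of independent terms bounded by $2$. Each has mean at least $c\pi h^b$ and variance at most $4\pi$. By Bernstein's inequality, the sum is nonpositive with probability at most

$$\exp(-cn\pi h^{2b})\le\exp(-c'ud^{\gamma/2}).$$

There are at most $2d^u$ candidates at distance $u$. Summing over $u$ proves (a).

*(b)* For $\sigma=\pm1$, define a signed measure of total mass one by

$$Q_\sigma=\frac{(1-\eta)P_\sigma-\eta P_{-\sigma}}{1-2\eta}.$$

Then $(1-\eta)Q_\sigma+\eta Q_{-\sigma}=P_\sigma$.

These measures are almost positive. The two currents differ only during an initial period of length $O(h)$. Up to the exit from the interval $J$ of Appendix A, the log-likelihood ratio of their path laws is a continuous martingale with quadratic variation $O(h)$, plus a term of size $O(h)$. The likelihood ratio is therefore at most $(1-\eta)/\eta$, except on an event of probability $O(e^{-c/h})$. Consequently, for every event $E$,

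$$\eta P_{-\sigma}(E)\le(1-\eta)P_\sigma(E)+O(e^{-c/h}).$$

Normalizing the positive part of $Q_\sigma$ gives a probability law $\tilde Q_\sigma$ within $O(e^{-c/h})$ of it.

Given an XOR sample with label $y$, form the stimulus from its tuple and draw a response from $\tilde Q_y$. If the labels are noisy parities, the resulting $d^q$ pairs are within total variation $O(d^qh^{p+1})=o(1)$ of real trials. If the labels are uniform, the responses have law $(\tilde Q_++\tilde Q_-)/2$ and are independent of the stimuli.

Finally, draw in advance one response from each of $\tilde Q_\pm$ for each sample, truncated to the digits that the circuit reads. By averaging, these draws can be fixed without reducing the distinguishing advantage. A circuit family violating (b) would therefore violate the noisy XOR hypothesis. □

## References

Adleman, L. (1978). Two theorems on random polynomial time. *FOCS*.

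Alekhnovich, M. (2003). More on average case vs approximation complexity. *FOCS*.

Applebaum, B., Barak, B., and Wigderson, A. (2010). Public-key cryptography from different assumptions. *STOC*.

Auer, P., Herbster, M., and Warmuth, M. (1996). Exponentially many local minima for single neurons. *NIPS*, 8.

Bangachev, K., Bresler, G., Tiegel, S., and Vaikuntanathan, V. (2024). Near-optimal time-sparsity trade-offs for solving noisy linear equations. arXiv:2411.12512.

Barrington, D. (1989). Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *Journal of Computer and System Sciences*, 38:150–164.

Bogachev, V. (1998). *Gaussian Measures*. AMS.

Brunel, N. and Latham, P. (2003). Firing rate of the noisy quadratic integrate-and-fire neuron. *Neural Computation*, 15:2281–2306.

Daniely, A. and Vardi, G. (2021). From local pseudorandom generators to hardness of learning. *COLT*.

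Dong, Y., Mihalas, S., Russell, A., Etienne-Cummings, R., and Niebur, E. (2011). Estimating parameters of generalized integrate-and-fire neurons from the maximum likelihood of spike trains. *Neural Computation*, 23:2833–2867.

Fourcaud-Trocmé, N., Hansel, D., van Vreeswijk, C., and Brunel, N. (2003). How spike generation mechanisms determine the neuronal response to fluctuating inputs. *Journal of Neuroscience*, 23:11628–11640.

Friedman, A. (1964). *Partial Differential Equations of Parabolic Type*. Prentice-Hall.

Ichiba, T. and Kardaras, C. (2011). Efficient estimation of one-dimensional diffusion first passage time densities via Monte Carlo simulation. *Journal of Applied Probability*, 48:699–712.

Kakade, S., Kalai, A., Kanade, V., and Shamir, O. (2011). Efficient learning of generalized linear and single index models with isotonic regression. *NIPS*, 24.

Khodjasteh, K. and Lidar, D. (2005). Fault-tolerant quantum dynamical decoupling. *Physical Review Letters*, 95:180501.

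Latimer, K., Chichilnisky, E., Rieke, F., and Pillow, J. (2014). Inferring synaptic conductances from spike trains with a biophysically inspired point process model. *NIPS*, 27.

Li, J.-S. and Khaneja, N. (2006). Control of inhomogeneous quantum ensembles. *Physical Review A*, 73:030302.

Lovász, L. (1973). Coverings and colorings of hypergraphs. *Proceedings of the 4th Southeastern Conference on Combinatorics, Graph Theory, and Computing*, 3–12.

Maass, W. and Schmitt, M. (1999). On the complexity of learning for spiking neurons with temporal coding. *Information and Computation*, 153:26–46.

Mal'cev, A. (1953). Nilpotent semigroups. *Uchenye Zapiski Ivanovskogo Pedagogicheskogo Instituta*, 4:107–111.

Neumann, B. and Taylor, T. (1963). Subsemigroups of nilpotent groups. *Proceedings of the Royal Society A*, 274:1–4.

Paninski, L., Pillow, J., and Simoncelli, E. (2004). Maximum likelihood estimation of a stochastic integrate-and-fire neural encoding model. *Neural Computation*, 16:2533–2561.

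Pitt, L. and Valiant, L. (1988). Computational limitations on learning from examples. *Journal of the ACM*, 35:965–984.

Revuz, D. and Yor, M. (1999). *Continuous Martingales and Brownian Motion*. Springer, 3rd edition.

Šíma, J. and Sgall, J. (2005). On the nonlearnability of a single spiking neuron. *Neural Computation*, 17:2635–2647.

Sussmann, H. (1983). Lie brackets and local controllability: a sufficient condition for scalar-input systems. *SIAM Journal on Control and Optimization*, 21:686–713.

Yatracos, Y. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 13:768–774.
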